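\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fit}{\operatorname{Fit}}

\title[Max-plus fitted Q-iteration for stochastic MDPs]{Max-Plus Fitted Q-Iteration for Stochastic MDPs:\\ Minimax Rates in Linear Time}
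\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study fitted Q-iteration with max-plus-linear approximators in offline reinforcement learning. The algorithm of Liu and Kolarijani is a contraction and costs $\ord(np)$ per iteration for $n$ samples and $p$ features. Under random transitions, however, its limit can be wrong no matter how large $n$ is. We embed it in a family of contractions with the same cost and bound the error of their iterates. For arbitrary max-plus features, under concentrability and Bellman completeness, a variance-reduced member of the family reaches the error $\tilde\ord(CH\sigma\sqrt{p/n}+C^2H^4p/n)$ after $\ord(np)$ operations in total. Here $C$ is the concentrability coefficient, $H$ the effective horizon and $\sigma$ the noise level. The leading term is minimax optimal, up to logarithms, whenever $\sigma^2\le H^2/C$. For deterministic transitions, realizability suffices, and we obtain the optimal rate $CH^2p/n$.
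\end{abstract}

\maketitle

\section{Introduction}

In reinforcement learning (RL), a controller for a Markov decision process (MDP) is computed from observed transitions instead of a model. In \emph{offline} RL, these transitions are collected in advance. The basic offline method, fitted Q-iteration (FQI)~\cite{Ernst}, alternates between a Bellman update at the samples and a regression. One wants such a scheme to converge, to have cheap regressions, and to end up near the optimal Q-function.

Averagers give the first two properties~\cite{Gordon}. For general function classes, the third is well understood when the data cover all policies and the class is closed under the Bellman operator~\cite{MS,CJ}. For a finite class $\mathcal F$, a policy loss of order $H^2\sqrt{C\ln|\mathcal F|/n}$ is attainable~\cite{XJ}, where $n$ is the sample size, $H$ the effective horizon and $C$ the concentrability coefficient. Xi and Xie~\cite{XX} recently showed that this dependence on $H$ is optimal, and that least-squares FQI can cycle under the same assumptions. These upper bounds presuppose that a squared loss can be optimized globally over the class.

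\emph{Max-plus (MP)-linear} approximators are maxima of $p$ shifted features. They have been analyzed for known models, both deterministic~\cite{FM,AGL,Bach,BB} and stochastic~\cite{LB}, and they have been used in online learning~\cite{Gon}. Least squares is problematic for them: even deciding local optimality is NP-hard, and the exact method of~\cite{Hook} takes exponential time. Liu and Kolarijani~\cite{LK} use $\infty$-norm regression instead. Their main result is that the resulting MP-FQI operator is a $\gamma$-contraction, with $\gamma$ the discount factor, and costs $\ord(np)$ per iteration~\cite[Thms.~3.4 and~3.5]{LK}. They leave the distance from its fixed point to the optimal Q-function as an open problem. This distance need not vanish. Both MP-FQI and its variational version can select a wrong action for all large $n$ in an MDP with four states (Proposition~\ref{prop:fail}).

In this paper, we keep the contraction and the cost of MP-FQI and add sharp error guarantees. The main tool is a one-pass regression for noisy MP-linear models that places no condition on the distribution of the inputs (Proposition~\ref{prop:reg}). Our \textbf{contributions} are the following.
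\textbf{(i)}~We introduce \emph{budgeted} MP-FQI, a family of $\gamma$-contractions of cost $\ord(np)$ that contains MP-FQI (Theorem~\ref{thm:conv}). With zero budget, its error in deterministic MDPs is at most $CH^2p/(n+1)$ if the optimal Q-function is MP-linear (Theorem~\ref{thm:det}). With a positive budget, it is consistent in stochastic MDPs under Bellman completeness (Theorem~\ref{thm:sto}).
\textbf{(ii)}~Our main result, Theorem~\ref{thm:vr}, shows that a variance-reduced implementation has expected error
\[
\tilde\ord\Big(CH\sigma\sqrt{p/n}+C^2H^4p/n\Big)+\ord(CH\varepsilon),
\]
where $\sigma$ is the noise level and $\varepsilon$ the inherent Bellman error. This accuracy is reached after $\ord(np)$ operations \emph{in total}, which is the cost of one iteration of MP-FQI.
\textbf{(iii)}~We show that the deterministic rate is minimax optimal up to a constant. The leading term above is optimal in $C,H,\sigma,p,n$, up to logarithms, when $\sigma^2\le H^2/C$ (Theorem~\ref{thm:lower}).
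We know of no earlier polynomial-time offline algorithm with a polynomial sample bound for arbitrary MP features in stochastic MDPs.

Section~\ref{sec:pre} sets up the problem and presents the regression. Sections~\ref{sec:bud} and~\ref{sec:vr} describe and analyze the two algorithms. Section~\ref{sec:low} contains the lower bounds and examples, and Section~\ref{sec:fin} discusses limitations. The proofs are in Appendix~\ref{app}.

\textbf{Notations.} We write $[1:n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The $j$-th entry of a vector $\theta$ is $[\theta]_j$, and $e$ is the all-one vector. Inequalities and minima of vectors are entrywise. The integral of $\psi$ against $\nu$ is $\nu(\psi)$. The symbol $\ord$ hides absolute constants, and $\tilde\ord$ also hides powers of $\ln n$.

\section{Problem statement and preliminaries}\label{sec:pre}

\subsection{Offline RL}
We consider an MDP with state-action space $\Z=\X\times\U$, transition kernel $P$, reward $r:\Z\to[0,1]$ and discount factor $\gamma\in(0,1)$, and we put $H=1/(1-\gamma)$. All functions are measurable, and maxima over $\U$ are assumed to be attained by measurable selections. A policy is a sequence $\bpi=(\pi_t)_{t\ge1}$ of maps $\X\to\U$. Its Q-function is
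\[
Q^{\bpi}(z)=\EE\Big[\sum_{t\ge0}\gamma^tr(z_t)\ \Big|\ z_0=z,\ u_t=\pi_t(x_t)\text{ for }t\ge1\Big].
\]
The optimal Q-function $Q_\star$ is the bounded fixed point of the Bellman operator
\[
\bB Q(z)=r(z)+\gamma\,\EE\big[\max_uQ(x^+,u)\mid z\big],
\]
and $V_\star(x)=\max_uQ_\star(x,u)$. For $\pi:\X\to\U$, let $P^\pi\psi(z)=\EE[\psi(x^+,\pi(x^+))\mid z]$, and let $\nu P^\pi$ be the law of $(x^+,\pi(x^+))$ when $z\sim\nu$. The data are $n$ samples $(z_i,x_i^+,r_i)$ with $r_i=r(z_i)$.

\begin{As}[Coverage]\label{as:data}
The samples are independent, with $z_i\sim\mu$ and $x_i^+\sim P(z_i,\cdot)$. There is a set $\cN$ of distributions on $\Z$ that contains $\mu$ and satisfies $\nu P^\pi\in\cN$ and $\nu\le C\mu$ for all $\nu\in\cN$ and $\pi:\X\to\U$.
\end{As}

This is all-policy concentrability~\cite{MS,CJ}, with $\mu$ included among the initial distributions. The seminorm $\norm{\psi}_\cN=\sup_{\nu\in\cN}\nu(|\psi|)$ satisfies
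\begin{equation}\label{eq:norm}
\mu(|\psi|)\le\norm{\psi}_\cN\le C\mu(|\psi|),\qquad \norm{P^\pi\psi}_\cN\le\norm{\psi}_\cN .
\end{equation}
We assess an estimate $Q$ and a policy $\bpi$ together, through the loss
\[
\cL(Q,\bpi)=\max\big\{\norm{Q_+-Q_\star}_\cN,\ \norm{Q_\star-Q^{\bpi}}_\cN\big\}.
\]
Note that $\cL\le H$ whenever $Q\le H$. Below, $(z,x^+)$ with $z=(x,u)$ denotes a generic sample. The noise level $\sigma_\star\le H/2$ is defined by
\[
\sigma_\star^2=\EE\big(r(z)+\gamma V_\star(x^+)-Q_\star(z)\big)^2 .
\]

\subsection{MP-linear approximation}
Let $f_1,\dots,f_p:\Z\to\R\cup\{-\infty\}$ be features, at least one of which is finite at each point. For $\theta\in\R^p$, set
\[
Q_\theta(z)=\max_{j\in[1:p]}\{f_j(z)+[\theta]_j\},\qquad V_\theta(x)=\max_uQ_\theta(x,u).
\]
As in~\cite{LK}, evaluating $f_j(z)$ or $\max_uf_j(x,u)$ counts as one operation. The error bounds use the following condition, which holds after shifting the features whenever the functions $Q_\theta$ are bounded and no feature is identically $-\infty$.

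\begin{As}[Normalization]\label{as:feat}
We have $\sup_zf_j(z)=0$ for all $j$, and $\inf_z\max_jf_j(z)>-\infty$.
\end{As}

For bounded $\psi$, let $[\bR\psi]_j=\inf_z\{\psi(z)-f_j(z)\}$. This is the greatest $\theta$ with $Q_\theta\le\psi$, known as the principal solution~\cite{But}. Its entries lie between $\inf\psi$ and $\sup\psi$. The quantity $\norm{\psi-Q_{\bR\psi}}_\infty$ is at most twice the uniform distance from $\psi$ to the MP-linear functions. We define the realizability error and the inherent Bellman error by
\[
\varepsilon_\star=\norm{Q_\star-Q_{\bR Q_\star}}_\infty,\qquad
\varepsilon=\sup_{\theta\in\R^p}\norm{\bB Q_\theta-Q_{\bR\bB Q_\theta}}_\infty .
\]
Bellman completeness is the case $\varepsilon=0$.

\subsection{Max-plus FQI}
In coordinates, the operator of~\cite{LK} is
\begin{equation}\label{eq:D}
[\bD\theta]_j=\min_{i\in[1:n]}\{r_i+\gamma V_\theta(x_i^+)-f_j(z_i)\}.
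\end{equation}
It forces the fitted function below \emph{every} sampled target, so one unfavorable transition can determine a coefficient. We will instead constrain sums over blocks of samples and allow each sum an excess of $\beta$, the \emph{budget}. The difficulty lies in choosing the blocks. A block is informative about $[\theta]_j$ only if feature $j$ is nearly active on it, and the regions of activity depend on the unknown coefficients.

\subsection{Budgeted MP-linear regression}
Algorithm~\ref{alg:fit} assigns each sample to the currently active feature \emph{before} reading its label. It then lowers the coefficient of that feature using blocks of its most recent samples. Assignment to the active piece is familiar from convex piecewise-linear fitting~\cite{MB}. Minima of confidence bounds over windows are used for rotting bandits~\cite{Sez}, and decreasing optimistic estimates appear in delayed Q-learning~\cite{Str}.

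\begin{algorithm}[ht]
\caption{Budgeted MP-linear regression $\Fit\big((z_i,y_i)_{i\in[1:N]};\phi^{(0)},\beta\big)$}\label{alg:fit}
\begin{algorithmic}[1]
\STATE set $\phi\gets\phi^{(0)}\in\R^p$ and give each feature an empty list;
\FOR{$i=1,\dots,N$}
\STATE let $j$ be the smallest maximizer of $f_j(z_i)+[\phi]_j$, and append $i$ to list $j$;
\FOR{each $k\in\{1,2,4,\dots\}$ that divides the length of list $j$}
\STATE record the set $I$ of the last $k$ entries of list $j$ as a \emph{block} of feature $j$;
\STATE $[\phi]_j\gets\min\big\{[\phi]_j,\ \frac1k\big(\beta+\sum_{i'\in I}(y_{i'}-f_j(z_{i'}))\big)\big\}$;
\ENDFOR
\ENDFOR
\STATE output $\phi$ and the blocks.
\end{algorithmic}
\end{algorithm}

\begin{Prop}[Budgeted regression]\label{prop:reg}
Let Assumption~\ref{as:feat} hold. Let $(z_i,x_i^+)_{i\in[1:N]}$ be i.i.d.\ with $z_i\sim\mu$, and let $y_i=y(z_i,x_i^+)$ for a bounded function $y$. Fix $\phi^{(0)}$, $\beta\ge0$ and $\lambda>0$, and let $\phi$ be the output of Algorithm~\ref{alg:fit}.
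\begin{enumerate}
\item[(i)] If $Q_{\phi^{(0)}}(z)-y\le\Gamma$ almost surely, where $\Gamma\ge0$, then
\[
\EE\,\mu(Q_\phi)\le\EE y+\frac{9p(\Gamma+3\beta\log_2N)}{N}.
\]
\item[(ii)] If $\EE[\exp(\lambda\xi(z,x^+))\mid z]\le1$, then with probability at least $1-N\exp(-\lambda\beta)$, every block $I$ satisfies $\sum_{i\in I}\xi(z_i,x_i^+)\le\beta$. When $\xi=\psi(z)-y$ with $\psi$ bounded, this event implies $\phi\ge\min\{\phi^{(0)},\bR\psi\}$.
\end{enumerate}
\end{Prop}

Part (ii) bounds the fit from below at every point, and part (i) bounds it from above on average. Together they control its $L^1(\mu)$ error. Since the assignments are made before the labels are read, no union bound over the function class is needed.

\subsection{Preliminary lemmas}
For $a\ge0$, call $\theta$ \emph{$a$-safe} if $\bR\bB Q_\theta-ae\le\theta\le He$.

\begin{Lem}[Safe vectors]\label{lem:safe}
Let Assumption~\ref{as:feat} hold and let $a+\varepsilon\le1$.
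\begin{enumerate}
\item[(i)] The vector $He$ is $a$-safe. If $\theta$ is $a$-safe and $\bR\bB Q_\theta-ae\le\theta'\le\theta$, then $\theta'$ is $a$-safe.
\item[(ii)] If $\theta$ is $a$-safe, then $-H\le Q_\star-H(a+\varepsilon)\le Q_\theta\le H$ and $\theta\ge-He$. Moreover, $\max_jf_j\ge-2H$.
\item[(iii)] There is a least $a$-safe vector $\underline\theta$, and $\underline\theta=\bR\bB Q_{\underline\theta}-ae$.
\end{enumerate}
\end{Lem}

The next lemma is a form of the total-variance argument of~\cite{AMK}. It applies when $\mu$ is a stationary distribution or a discounted occupancy measure of some behavior policy.

\begin{Lem}[Noise level of logged data]\label{lem:var}
If $\gamma\cdot\mathrm{law}(x^+)\le\mathrm{law}(x)$ as measures on $\X$, then $\sigma_\star^2\le2H$.
\end{Lem}

\section{Budgeted max-plus FQI}\label{sec:bud}

\subsection{Algorithm}
With Section~\ref{sec:vr} in mind, we allow modified rewards $\rho_i\in\R$, a modified discount factor $\gamma'\in(0,\gamma]$ and a cap $\bar\theta\in\R^p$. The \emph{default} choices are $\rho_i=r_i$, $\gamma'=\gamma$ and $\bar\theta=He$. The targets are
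\[
y_i(\theta)=\rho_i+\gamma'V_\theta(x_i^+).
\]
The compilation phase of Algorithm~\ref{alg:bud} runs $K$ regressions on disjoint batches of size $N$. Leftover samples are discarded. Let $\mathcal I_j$ consist of all blocks recorded for feature $j$, together with all singletons $\{i\}$ such that $f_j(z_i)$ is finite. The algorithm then iterates the operator
\begin{equation}\label{eq:Db}
[\bD_\beta\theta]_j=\min\Big\{[\bar\theta]_j,\ \min_{I\in\mathcal I_j}\frac1{|I|}\Big(\beta+\sum_{i\in I}\big(y_i(\theta)-f_j(z_i)\big)\Big)\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Budgeted max-plus FQI (b-MP-FQI)}\label{alg:bud}
\begin{algorithmic}[1]
\REQUIRE $K$ batches of $N$ samples $(z_i,x_i^+,\rho_i)$; discount factor $\gamma'$; cap $\bar\theta$; budget $\beta\ge0$.
\STATE $\theta_0\gets\bar\theta$;
\FOR{$k=0,\dots,K-1$}
\STATE $\theta_{k+1}\gets\Fit\big((z_i,y_i(\theta_k))_{i\in\text{batch }k+1};\theta_k,\beta\big)$;
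\ENDFOR
\STATE form $\bD_\beta$ as in~\eqref{eq:Db} and set $\theta^{(0)}\gets\theta_K$;
\STATE iterate $\theta^{(\ell+1)}\gets\bD_\beta\theta^{(\ell)}$ as often as desired, and output the last iterate.
\end{algorithmic}
\end{algorithm}

Following~\cite{SL}, we associate with a run the policy $\hat\bpi$ that is greedy for $Q_{\theta_{(K-t)_+}}$ at time $t$. We write $\hat\cL=\sup_{\ell\ge0}\cL(Q_{\theta^{(\ell)}},\hat\bpi)$. A bound on $\hat\cL$ covers every stopping rule and also the limit of the iterates.

\subsection{Analysis}
The first result holds for every dataset and does not use Assumptions~\ref{as:data} and~\ref{as:feat}.

\begin{Thm}[Convergence and complexity of b-MP-FQI]\label{thm:conv}
The operator $\bD_\beta$ is monotone and is a $\gamma'$-contraction in $\infty$-norm. The iterates $\theta^{(\ell)}$ decrease to its fixed point. The compilation and each iteration take $\ord(np)$ operations. For $\beta=0$, $\rho_i=r_i$ and $\gamma'=\gamma$, we have $\bD_0\theta=\min\{\bar\theta,\bD\theta\}$, with $\bD$ formed from the same samples.
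\end{Thm}

If each feature is finite at some sample, the cap can be omitted from~\eqref{eq:Db} without affecting the contraction property. Then $\bD_0=\bD$, and we recover~\cite[Thms.~3.4 and~3.5]{LK}. For deterministic transitions, the zero budget is already adequate.

\begin{Thm}[Error in deterministic MDPs]\label{thm:det}
Let Assumptions~\ref{as:data} and~\ref{as:feat} hold, and let the transitions be deterministic. Let $\hat\theta$ be the limit of Algorithm~\ref{alg:bud} with the default choices, $K=1$, $N=n$ and $\beta=0$. If $\bpi$ is the stationary greedy policy for $Q_{\hat\theta}$, then
\[
\EE\,\cL(Q_{\hat\theta},\bpi)\le\frac{CH^2p}{n+1}+H\varepsilon_\star .
\]
\end{Thm}

For random transitions we use the following lemma. In it, $\rho_i=\rho(z_i,x_i^+)$ for a fixed bounded function $\rho$, and $y_\theta=\rho(z,x^+)+\gamma'V_\theta(x^+)$.

\begin{Lem}[Error propagation]\label{lem:prop}
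Let Assumptions~\ref{as:data} and~\ref{as:feat} hold. Let $a,b\ge0$ and $\lambda>0$, with $a+\varepsilon\le1$, and put $\delta=N\exp(-\lambda\beta)$. Suppose that $\bar\theta$ is $a$-safe and that every $a$-safe $\theta\le\bar\theta$ satisfies
\begin{equation}\label{eq:cond}
y_\theta\ge-3H,\qquad
\EE\big[\exp\big(\lambda(\bB Q_\theta(z)-a-y_\theta)\big)\mid z\big]\le1,\qquad
\EE y_\theta\le\mu(\bB Q_\theta)+b .
\end{equation}
Then there are an event $\cE$ of probability at least $1-2K\delta$ and a random variable $\Delta\ge0$ with the following properties. On $\cE$, the vector $\theta_K$ is $a$-safe, $\norm{Q_{\theta_K}-Q_\star}_\cN\le\Delta$ and $\hat\cL\le\Delta$. Moreover,
\[
\EE[\mathbf 1_\cE\Delta]\le\gamma^KH+CH\Big(2a+2\varepsilon+b+6H\delta+\frac{9p(4H+3\beta\log_2N)}{N}\Big).
\]
\end{Lem}

\begin{Thm}[Error in stochastic MDPs]\label{thm:sto}
Let Assumptions~\ref{as:data} and~\ref{as:feat} hold. Let $K=\lceil H\ln n\rceil$ and suppose that $n\ge\max\{3,K\}$. With the default choices, $N=\lfloor n/K\rfloor$ and $\beta=3H\sqrt{N/p}$, Algorithm~\ref{alg:bud} satisfies
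\[
\EE\hat\cL=\ord\Big(CH^{5/2}\sqrt{\frac{p\ln^3n}{n}}+CH\varepsilon\Big).
\]
\end{Thm}

This choice of parameters requires no knowledge of $C$, $\sigma_\star$ or $\varepsilon$.

\section{Variance-reduced max-plus FQI}\label{sec:vr}

Theorem~\ref{thm:sto} loses a factor $\sqrt H$ by splitting the data, and it uses the range $H$ of the targets where one would like $\sigma_\star$. We remove both losses by recentering the targets at a reference function, as is done for tabular MDPs in~\cite{Sid,Wai}. The tabular arguments rely on uniform accuracy of the recentering term, which is unavailable here. However, condition~\eqref{eq:cond} asks only for a pointwise lower bound and an averaged upper bound, and Proposition~\ref{prop:reg} provides both.

\subsection{Algorithm}
Given $C$ and a number $\sigma>0$ with $\sigma\ge\sigma_\star$, set
\begin{gather*}
K=\lceil H\ln n\rceil,\qquad M=\lceil\log_2n\rceil,\qquad N=\Big\lfloor\frac n{2KM}\Big\rfloor,\qquad \eta=\frac1{4CH},\qquad\gamma'=(1-\eta)\gamma,\\
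\lambda_0=\min\Big\{\frac1{48CH^2},\ \frac1\sigma\sqrt{\frac{p\ln^3n}n}\Big\},\qquad\beta_0=\frac{3\ln n}{\lambda_0},\qquad\beta=24CH^2\ln n .
\end{gather*}
Each of the $M$ stages of Algorithm~\ref{alg:vr} first computes an estimate $g$ of $\bB Q_{\bar\theta}$ from a large batch. It then runs b-MP-FQI with the targets $g(z_i)-\gamma'(V_{\bar\theta}-V_\theta)(x_i^+)$, whose noise shrinks as $Q_{\bar\theta}$ approaches $Q_\star$.

\begin{algorithm}[ht]
\caption{Variance-reduced max-plus FQI (vr-MP-FQI)}\label{alg:vr}
\begin{algorithmic}[1]
\STATE $\bar\theta\gets He$;
\FOR{$m=1,\dots,M$}
\STATE on $KN$ unused samples, set $t_i=r_i+\gamma V_{\bar\theta}(x_i^+)$ and $y_i=t_i+\lambda_0(t_i-Q_{\bar\theta}(z_i))^2$;
\STATE $\phi\gets\Fit\big((z_i,y_i)_i;He,\beta_0\big)$ and $g\gets Q_\phi$;
\STATE on $KN$ further unused samples, set $\rho_i=g(z_i)-\gamma'V_{\bar\theta}(x_i^+)$;
\STATE run lines 1--5 of Algorithm~\ref{alg:bud} on these samples with $\gamma'$, $\bar\theta$ and $\beta$;
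\STATE if $m<M$, set $\bar\theta\gets\theta_K$;
\ENDFOR
\STATE run line 6 of Algorithm~\ref{alg:bud} for the last stage.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Below, $\theta^{(\ell)}$, $\hat\bpi$ and $\hat\cL$ refer to the last stage.

\begin{Thm}[Convergence, complexity and error of vr-MP-FQI]\label{thm:vr}
Let $n\ge\max\{3,2KM\}$. On every dataset, Algorithm~\ref{alg:vr} computes $\theta^{(0)}$ in $\ord(np)$ operations. Each further iteration applies a fixed $\gamma$-contraction in $\infty$-norm and costs $\ord(np)$. Under Assumptions~\ref{as:data} and~\ref{as:feat},
\begin{equation}\label{eq:main}
\EE\hat\cL=\ord\Big(CH\sigma\sqrt{\frac{p\ln^3n}n}+\frac{C^2H^4p\ln^4n}n+CH\varepsilon\Big).
\end{equation}
\end{Thm}

The bound includes $\ell=0$. The work needed to attain it is therefore linear in the size of the $n\times p$ feature matrices and does not depend on $\gamma$.

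\begin{Rem}[Comparison with least squares]
The leading term of~\eqref{eq:main} is at most $H^2\sqrt{Cp/n}$, up to logarithms, exactly when $\sigma^2\le H^2/C$. The latter expression is the worst-case bound of~\cite{XJ} with $p$ in place of $\ln|\mathcal F|$. For data as in Lemma~\ref{lem:var}, our leading term is $\tilde\ord(C\sqrt{H^3p/n})$, which has the horizon dependence of the tabular minimax rate~\cite{AMK}.
\end{Rem}

\section{Lower bounds and examples}\label{sec:low}

We first show that the algorithms of~\cite{LK} do need a modification under random transitions.

\begin{Prop}[Inconsistency of MP-FQI]\label{prop:fail}
There is an MDP with four states and two actions, satisfying Assumptions~\ref{as:data} and~\ref{as:feat} with $C=8$ and $\varepsilon=0$, in which the following holds almost surely for all large $n$: at some state $x$, the limit of MP-FQI selects an action $u$ with $V_\star(x)-Q_\star(x,u)=\gamma H/2$. The same statement holds for the variational algorithm of~\cite{LK} with test functions equal to the features.
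\end{Prop}

In the next result, an estimator is any possibly randomized map from the samples to a pair $(Q,\bpi)$. It may know $\mu$ and $\cN$, and its running time is unrestricted.

\begin{Thm}[Minimax lower bounds]\label{thm:lower}
Let $\gamma\ge1/2$, $C\ge6$, $p\ge2$ and $n\ge1$. In each case below, there are $p$ features and a finite family of MDPs, satisfying Assumptions~\ref{as:data} and~\ref{as:feat}, such that every estimator obeys the stated bound on some member of the family.
\begin{enumerate}
\item[(i)] The MDPs are deterministic, $\varepsilon_\star=0$, and $\EE\cL\ge\frac1{128}\min\{H,\,CH^2p/n\}$.
\item[(ii)] Given $0<\sigma^2\le H^2/C$ and $n\ge CH^2p$, the MDPs have $\varepsilon=0$ and $\sigma_\star\le\sigma$, and $\EE\cL\ge10^{-3}\,CH\sigma\sqrt{p/n}$.
\end{enumerate}
\end{Thm}

Part (i) bounds the estimation error and matches Theorem~\ref{thm:det} up to a constant. Part (ii) bounds the policy loss. It matches~\eqref{eq:main} up to a factor $\ord(\ln^{3/2}n)$ once $n\ge C^2H^6\sigma^{-2}p\ln^5n$. Its proof uses the hidden-exit-rate construction of Xi and Xie~\cite{XX}. We check that the MP span of their function class is Bellman complete, and take rescaled copies to obtain the dependence on $C$, $\sigma$ and $p$.

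Finally, we give a class of stochastic problems for which quadratic features make $\varepsilon$ small, by the usual semiconvexity argument~\cite{FM,AGL}. Let $\X$ lie in the unit ball of $\R^d$. Write $\psi\in\mathcal S(c,L)$ if for each $x\in\X$ there is $s$ with $\norm s_2\le L$ such that
\[
\psi(x')\ge\psi(x)+s^\top(x'-x)-\tfrac c2\norm{x'-x}_2^2,\qquad\forall x'\in\X .
\]

\begin{Prop}[Quadratic features]\label{prop:quad}
Let $\U$ be finite, and let $r(\cdot,u)\in\mathcal S(\kappa,\kappa)$ for all $u$ and some $\kappa>0$. Let $x^+=Ax+\omega\in\X$, where the law of $(A,\omega)$ depends only on $u$ and $\norm A_2\le1$. For each $v\in\U$ and each $w$ in an $h$-net of the ball of radius $3H$, take the feature equal to $-\kappa H\norm{x-w}_2^2$ when $u=v$ and to $-\infty$ otherwise, shifted to have supremum zero. Then $\varepsilon\le2\kappa H^2h^2$.
\end{Prop}

The net can be chosen with at most $(1+6H/h)^d$ points. For fixed $C,H,\kappa,d$ and $|\U|$, the choice $h=n^{-1/(d+4)}$ in Theorem~\ref{thm:vr} gives an error of order $n^{-2/(d+4)}\ln^{3/2}n$ in time of order $n^{1+d/(d+4)}$.

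\section{Final remarks}\label{sec:fin}

Replacing the pointwise constraints of MP-FQI by budgeted block constraints preserves the contraction and the cost, and makes the method statistically sound in stochastic MDPs. Several limitations remain.

For $\sigma^2>H^2/C$, a gap of up to $\sqrt C$ separates our upper and lower bounds. We do not know whether a polynomial-time method can close it, and we do not claim that the second term of~\eqref{eq:main} is optimal. Algorithm~\ref{alg:vr} needs upper bounds on $C$ and $\sigma_\star$. The stochastic guarantees assume independent samples and concern a nonstationary policy. They also depend on $\varepsilon$ instead of $\varepsilon_\star$; for general classes, realizability and concentrability alone are known to be insufficient~\cite{Fos}. Finally, the constants have not been optimized and the algorithms have not been tested numerically.

\appendix
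\section{Technical proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:reg}}
(i) Let $\phi^{(i)}$ be the vector after sample $i$. Write $Q_i=Q_{\phi^{(i)}}$ and $A=p(\Gamma+3\beta\log_2N)$. The functions $Q_i$ decrease with $i$. We first prove the pathwise inequality
\begin{equation}\label{eq:window}
\sum_{i=s+1}^t\big(Q_{i-1}(z_i)-y_i\big)\le A+\sum_{i=s+1}^t\big(Q_s(z_i)-Q_{i-1}(z_i)\big),\qquad0\le s<t\le N .
\end{equation}

Fix a feature $j$ that receives at least one of the samples $s+1,\dots,t$. These samples occupy consecutive positions $\alpha,\dots,\omega$ of its list. If sample $i$ is at position $\tau$, put $c_\tau=[\phi^{(i-1)}]_j$ and $v_\tau=y_i-f_j(z_i)$. Then $c_\tau$ is nonincreasing, $c_\alpha=[\phi^{(s)}]_j$, and
\begin{equation}\label{eq:cv}
Q_{i-1}(z_i)-y_i=c_\tau-v_\tau,\qquad Q_s(z_i)-Q_{i-1}(z_i)\ge c_\alpha-c_\tau .
\end{equation}

In terms of positions, the blocks are the dyadic intervals $\{lk+1,\dots,(l+1)k\}$, with $k$ a power of two. Call such an interval $J$ \emph{admissible} if $\min J\ge\alpha$ and $|J|\le\omega-\max J$. Each singleton in $\{\alpha,\dots,\omega-1\}$ is admissible. Dyadic intervals are nested or disjoint, so the maximal admissible intervals partition this set.

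There are at most three maximal intervals of each size $k$. Indeed, the dyadic parent $J'$ of such an interval $J$ is not admissible. If $\min J'<\alpha$, then $J'$ is the unique dyadic interval of size $2k$ containing $\alpha-1$ and $\alpha$, and $J$ is its right half. Otherwise $2k>\omega-\max J'$, so $k\le\omega-\max J<3k$. This leaves at most two choices, since $k$ divides $\max J$. Also $2k\le\omega-\alpha+1\le N$, so the partition has at most $3\log_2N$ members.

For each member $J$, line 6 of the algorithm gives $|J|\,c_{\max J+1}\le\beta+\sum_{\tau\in J}v_\tau$. Hence
\[
\sum_{\tau\in J}(c_\tau-v_\tau)\le\beta+|J|\,(c_{\min J}-c_{\max J+1})\le\beta+\sum_{\tau\in J}(\omega-\tau)(c_\tau-c_{\tau+1}),
\]
where the last step uses admissibility. The final position satisfies $c_\omega-v_\omega\le\Gamma$. Adding these bounds and summing by parts, we obtain
\[
\sum_{\tau=\alpha}^\omega(c_\tau-v_\tau)\le\Gamma+3\beta\log_2N+\sum_{\tau=\alpha}^\omega(c_\alpha-c_\tau).
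\]
Summing over $j$ and using~\eqref{eq:cv} proves~\eqref{eq:window}.

Now let $\Phi_i=\EE\mu(Q_i)-\EE y$. This sequence is nonincreasing, and $\Phi_0\le\Gamma$. For $i>s$, the point $z_i$ is independent of $(Q_s,Q_{i-1})$. Taking expectations in~\eqref{eq:window} thus gives $2\sum_{i=s+1}^t\Phi_{i-1}\le A+(t-s)\Phi_s$, and so
\[
\Phi_t\le\frac{\Phi_s}2+\frac A{2(t-s)} .
\]
We show by induction that $\Phi_t\le9A/t$. For $t\le9$, this follows from $\Phi_t\le\Gamma\le A$. For $t\ge10$, take $s=\lceil3t/4\rceil$, so that $t-s\ge(t-3)/4\ge7t/40$. Then $\Phi_t\le6A/t+20A/(7t)\le9A/t$. The case $t=N$ is the claim.

(ii) Let $j_i$ be the feature that receives sample $i$. It is determined by $z_i$ and the earlier samples. Hence, for each $i_0\in[1:N]$, the process
\[
\exp\Big(\lambda\sum_{i=i_0}^t\mathbf 1\{j_i=j_{i_0}\}\,\xi(z_i,x_i^+)\Big),\qquad t=i_0-1,\dots,N,
\]
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it exceeds $\exp(\lambda\beta)$ with probability at most $\exp(-\lambda\beta)$. Every block has the form $\{i:i_0\le i\le t,\ j_i=j_{i_0}\}$, so a union bound over $i_0$ proves the first claim. If $\xi=\psi(z)-y$, then on this event every block $I$ of feature $j$ satisfies
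\begin{equation}\label{eq:opt}
\beta+\sum_{i\in I}(y_i-f_j(z_i))\ge\sum_{i\in I}(\psi(z_i)-f_j(z_i))\ge|I|\,[\bR\psi]_j .
\end{equation}
This gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}
The map $\mathbf S\theta=\bR\bB Q_\theta-ae$ is monotone and satisfies $\mathbf S(\theta+ce)=\mathbf S\theta+\gamma ce$. It is therefore a $\gamma$-contraction in $\infty$-norm; compare~\cite{LB}.

(i) Since $\bB Q_{He}\le1+\gamma H=H$, we have $\mathbf S(He)\le He$. For the second claim, $\mathbf S\theta'\le\mathbf S\theta\le\theta'$.

(ii) Safety gives $Q_\theta\le H$ and $Q_\theta\ge\bB Q_\theta-(a+\varepsilon)$. Iterating the latter inequality yields $Q_\theta\ge Q_\star-H(a+\varepsilon)\ge-H$. Then $\theta\ge(-\gamma H-a)e\ge-He$. The choice $\theta=He$ shows that $\max_jf_j+H\ge-H$.

(iii) For every $a$-safe $\theta$, the iterates $\mathbf S^k\theta$ decrease to the fixed point of $\mathbf S$. This fixed point is thus $a$-safe and lies below $\theta$. \qed

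\subsection{Proof of Lemma~\ref{lem:var}}
The measure $\chi=\mathrm{law}(x)-\gamma\,\mathrm{law}(x^+)$ is nonnegative and has mass $1/H$. Let $h(z)=\gamma\EE[V_\star(x^+)\mid z]=Q_\star(z)-r(z)$, so that $0\le h(z)\le V_\star(x)\le H$. Then
\[
\sigma_\star^2=\gamma^2\EE V_\star(x^+)^2-\EE h(z)^2\le\EE\big[V_\star(x)^2-h(z)^2\big]\le2H\,\EE[V_\star(x)-h(z)]=2H\chi(V_\star)\le2H .\qed
\]

\subsection{Proof of Theorem~\ref{thm:conv}}
Each $y_i(\cdot)$ is monotone and $\gamma'$-Lipschitz in $\infty$-norm. Averaging, adding constants and taking minima preserve both properties, so $\bD_\beta$ has them too.

The entry $[\theta_K]_j$ equals either $[\bar\theta]_j$ or the value of a block of feature $j$ computed from the targets $y_i(\theta_k)$, for some $k<K$. Since $\theta_K\le\theta_k$, it follows that $\bD_\beta\theta_K\le\theta_K$. By monotonicity and contraction, the iterates decrease to the fixed point. For $\beta=0$, the average over a block is at least its smallest term, so the singletons attain the inner minimum in~\eqref{eq:Db}. This gives the relation with~\eqref{eq:D}.

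Computing the target and the active feature of one sample takes $\ord(p)$ operations. There are at most $2n$ blocks, and each block sum is a difference of two prefix sums along a list. Hence the compilation costs $\ord(np)$. An iteration recomputes the targets and the prefix sums and scans at most $2n+np$ sets, which also costs $\ord(np)$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}
Here $y_i(\theta)=\bB Q_\theta(z_i)$, and $\hat\theta$ is the fixed point of $\theta\mapsto\min\{He,\bD\theta\}$. Let $\theta'=\bR Q_\star-\gamma H\varepsilon_\star e\le He$. Then $Q_\star-H\varepsilon_\star\le Q_{\theta'}\le Q_\star-\gamma H\varepsilon_\star\le\bB Q_{\theta'}$. Thus $\theta'\le\bD_0\theta'$, and iteration gives $\theta'\le\hat\theta$. Consequently,
\begin{equation}\label{eq:detlow}
Q_{\hat\theta}\ge Q_\star-H\varepsilon_\star .
\end{equation}

We bound the measure of $\mathsf W=\{z:Q_{\hat\theta}(z)>\bB Q_{\hat\theta}(z)\}$ by the leave-one-out argument of scenario optimization~\cite{CC}. Draw $n+1$ samples and let $\theta''$ be the corresponding fixed point. For each $j$ with $[\theta'']_j<H$, mark one sample that attains the minimum in~\eqref{eq:D}. Deleting an unmarked sample $i$ leaves $\theta''$ a fixed point, hence the only one, and $Q_{\theta''}(z_i)\le\bB Q_{\theta''}(z_i)$. Therefore at most $p$ samples lie in the set $\mathsf W$ computed from the other $n$. By exchangeability, $\EE\mu(\mathsf W)\le p/(n+1)$.

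Let $\pi$ be the greedy map and let $\zeta=(Q_{\hat\theta}-Q^{\bpi})_+\le H$. Outside $\mathsf W$, we have $Q_{\hat\theta}\le r+\gamma P^\pi Q_{\hat\theta}$. Hence $\zeta\le H\mathbf 1_{\mathsf W}+\gamma P^\pi\zeta$, and~\eqref{eq:norm} gives $\norm\zeta_\cN\le CH^2\mu(\mathsf W)$. By~\eqref{eq:detlow} and $0\le Q^{\bpi}\le Q_\star$, both $|(Q_{\hat\theta})_+-Q_\star|$ and $Q_\star-Q^{\bpi}$ are at most $\zeta+H\varepsilon_\star$. \qed

\subsection{Proof of Lemma~\ref{lem:prop}}
\emph{The event.} All $\theta_k$ lie below $\bar\theta$. Condition on the first $k$ batches and suppose that $\theta_k$ is $a$-safe. Proposition~\ref{prop:reg}(ii), with $\psi=\bB Q_{\theta_k}-a$, shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:step}
\theta_{k+1}\ge\bR\bB Q_{\theta_k}-ae .
\end{equation}
In that case, $\theta_{k+1}$ is $a$-safe by Lemma~\ref{lem:safe}(i).

Next, the vector $\underline\theta$ is deterministic, $a$-safe and below $\bar\theta$. Apply Proposition~\ref{prop:reg}(ii) in each batch to $\xi=\bB Q_{\underline\theta}(z)-a-y_{\underline\theta}$. Let $\cE$ be the event that~\eqref{eq:step} holds for all $k$ and that all block sums of this $\xi$ are at most $\beta$. Its probability is at least $1-2K\delta$.

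Every singleton is a block of some feature. On $\cE$, the computation~\eqref{eq:opt} therefore applies to every $I\in\mathcal I_j$, with the targets $y_i(\underline\theta)$ and $\psi=\bB Q_{\underline\theta}-a$. Since $\bR\psi=\underline\theta$, it gives $\bD_\beta\underline\theta\ge\underline\theta$. As $\theta_K\ge\underline\theta$, Theorem~\ref{thm:conv} yields $\underline\theta\le\theta^{(\ell)}\le\theta_K$ for all $\ell$. Thus, on $\cE$,
\begin{equation}\label{eq:sand}
Q_\star-H(a+\varepsilon)\le Q_{\theta^{(\ell)}}\le Q_{\theta_K} .
\end{equation}

\emph{One regression.} Put $d_k=(Q_{\theta_{k+1}}-\bB Q_{\theta_k})_+$, and condition again on the first $k$ batches, with $\theta_k$ $a$-safe. The labels are at least $-3H$, so $\theta_{k+1}\ge-3He$ and $Q_{\theta_{k+1}}\ge-5H$ by Lemma~\ref{lem:safe}(ii). Hence $(\bB Q_{\theta_k}-Q_{\theta_{k+1}})_+$ is always at most $6H$, and it is at most $a+\varepsilon$ when~\eqref{eq:step} holds. We combine this with the identity $t_+=t+(-t)_+$, Proposition~\ref{prop:reg}(i) for $\Gamma=4H$, and the last condition in~\eqref{eq:cond}. The result is
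\begin{equation}\label{eq:dk}
\EE\big[\mathbf 1\{\theta_k\text{ is $a$-safe}\}\,\mu(d_k)\big]\le b+\frac{9p(4H+3\beta\log_2N)}N+a+\varepsilon+6H\delta .
\end{equation}

\emph{Propagation.} Let $\pi^k$ be greedy for $Q_{\theta_k}$. Let $W_k$ be the Q-function of the policy that uses $\pi^{(k-t)_+}$ at time $t$. Then $W_K=Q^{\hat\bpi}$, $0\le W_k\le Q_\star$ and $W_{k+1}=r+\gamma P^{\pi^k}W_k$. Since also $\bB Q_{\theta_k}=r+\gamma P^{\pi^k}Q_{\theta_k}$, the functions $\zeta_k=(Q_{\theta_k}-W_k)_+$ satisfy $\zeta_0\le H$ and $\zeta_{k+1}\le d_k+\gamma P^{\pi^k}\zeta_k$. By~\eqref{eq:norm},
\[
\norm{\zeta_K}_\cN\le\gamma^KH+C\sum_{k=0}^{K-1}\gamma^{K-1-k}\mu(d_k).
\]
Let $\Delta$ be the right-hand side plus $H(a+\varepsilon)$. By~\eqref{eq:sand}, on $\cE$ both $|Q_{\theta^{(\ell)}}-Q_\star|$ and $Q_\star-W_K$ are at most $\zeta_K+H(a+\varepsilon)$. Taking the positive part of $Q_{\theta^{(\ell)}}$ does not increase its error. This proves the bounds by $\Delta$. The bound on $\EE[\mathbf 1_\cE\Delta]$ follows from~\eqref{eq:dk} and $C\ge1$. \qed

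\subsection{Proof of Theorem~\ref{thm:sto}}
Let $\lambda=H^{-1}\sqrt{p/N}\ln n$ and $a=\lambda H^2/2$. Since $N\ge n/(4H\ln n)$, it suffices to show that $\EE\hat\cL=\ord(CH(a+\varepsilon))$. As $\hat\cL\le H$, we may assume that $a+\varepsilon\le1$ and $p\le N$.

For $a$-safe $\theta$, the target $y_\theta$ lies in $[-H,H]$ and has conditional mean $\bB Q_\theta(z)$. By Hoeffding's lemma, \eqref{eq:cond} holds with $b=0$. We have $\delta=Nn^{-3}$, $\gamma^K\le1/n$ and $p(4H+3\beta\log_2N)/N=\ord(a)$. Lemma~\ref{lem:prop} now gives the claim, since the complement of $\cE$ contributes at most $2Hn^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:vr}}
Each sample enters at most one regression, and its label costs $\ord(p)$ operations. The claims on convergence and complexity thus follow as in Theorem~\ref{thm:conv}.

For~\eqref{eq:main}, we may assume that $\varepsilon\le1/2$, since $\hat\cL\le H$. We use the elementary inequality
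\begin{equation}\label{eq:exp}
\exp(s-s^2)\le1+s,\qquad s\ge-1/2,
\end{equation}
in the manner of~\cite{FGL}. Consider one stage and condition on all earlier stages. Suppose that $\bar\theta$ is $\varepsilon$-safe. Write $\bar Q=Q_{\bar\theta}$ and $\bar V=V_{\bar\theta}$, and suppose that $\norm{\bar Q-Q_\star}_\cN\le\bar\Delta$.

Let $\pi(x)$ be greedy for $\bar Q$ where $\bar V(x)\ge V_\star(x)$, and greedy for $Q_\star$ elsewhere. Then $|\bar V-V_\star|(x)\le|\bar Q-Q_\star|(x,\pi(x))$. Since $\mu P^\pi\in\cN$,
\begin{equation}\label{eq:V}
\EE|\bar V-V_\star|(x^+)\le\bar\Delta .
\end{equation}

\emph{The estimate $g$.} Let $t=r(z)+\gamma\bar V(x^+)$ and $y=t+\lambda_0(t-\bar Q(z))^2$. Both $t$ and $\bar Q$ lie in $[-H,H]$, so $s=\lambda_0(\bar Q(z)-t)\ge-1/2$. By~\eqref{eq:exp},
\[
\EE\big[\exp\big(\lambda_0(\bB\bar Q(z)-y)\big)\mid z\big]=\exp(-\EE[s\mid z])\,\EE[\exp(s-s^2)\mid z]\le1 .
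\]
By Proposition~\ref{prop:reg}(ii), the event $\mathcal A=\{\phi\ge\bR\bB\bar Q\}$ has probability at least $1-KNn^{-3}$. On $\mathcal A$, we have $g\ge\bB\bar Q-\varepsilon\ge-H$. On every outcome, $y\ge-H$ gives $\phi\ge-He$ and hence $g\ge-3H$.

Write $t-\bar Q(z)$ as the sum of $r(z)+\gamma V_\star(x^+)-Q_\star(z)$, $\gamma(\bar V-V_\star)(x^+)$ and $(Q_\star-\bar Q)(z)$. The last two terms are bounded in absolute value by $2H$. So~\eqref{eq:norm} and~\eqref{eq:V} give $\EE(t-\bar Q(z))^2\le3\sigma^2+12H\bar\Delta$. Arguing as for~\eqref{eq:dk}, now with $\Gamma=2H$, we obtain
\begin{equation}\label{eq:g}
\EE\,\mu\big((g-\bB\bar Q)_+\big)\le\lambda_0(3\sigma^2+12H\bar\Delta)+\frac{9p(2H+3\beta_0\log_2n)}{KN}+\varepsilon+\frac{4H}{n^2}.
\end{equation}

\emph{The recentered targets.} Condition also on $\phi$, and suppose that $\mathcal A$ holds. We verify~\eqref{eq:cond} with $a=\varepsilon$ and $\lambda=\eta/(2H)$, for which $\lambda\beta=3\ln n$. Let $\theta\le\bar\theta$ be $\varepsilon$-safe and put $w=\gamma(\bar V-V_\theta)(x^+)\in[0,2H]$. Then
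\[
y_\theta=g(z)-(1-\eta)w\ge-3H,\qquad\bB Q_\theta(z)=\bB\bar Q(z)-\EE[w\mid z].
\]
It follows that $\bB Q_\theta(z)-\varepsilon-y_\theta\le(1-\eta)w-\EE[w\mid z]$. Since $0\le\lambda w\le\eta$, we have $\lambda(1-\eta)w\le\lambda w-(\lambda w)^2$. So~\eqref{eq:exp} gives
\[
\EE[\exp(\lambda(1-\eta)w)\mid z]\le1+\lambda\EE[w\mid z]\le\exp(\lambda\EE[w\mid z]),
\]
which proves the second condition. By~\eqref{eq:V} and Lemma~\ref{lem:safe}(ii), $\EE w\le\bar\Delta+2H\varepsilon$. Since $\EE y_\theta-\mu(\bB Q_\theta)=\mu(g-\bB\bar Q)+\eta\EE w$, the third condition holds with
\[
b=\mu\big((g-\bB\bar Q)_+\big)+\eta\bar\Delta+\varepsilon .
\]

\emph{The recursion over stages.} Let $\cE_m$ be the event that $\mathcal A$ and the event of Lemma~\ref{lem:prop} occur in each of the first $m$ stages. Let $\Delta_m$ be the variable $\Delta$ of stage $m$, and put $\Delta_0=2H$. On $\cE_m$, stage $m+1$ meets the above hypotheses with $\bar\Delta=\Delta_m$. Lemma~\ref{lem:prop}, the bound~\eqref{eq:g} and the inequality $CH(12H\lambda_0+\eta)\le1/2$ give
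\[
\EE[\mathbf 1_{\cE_{m+1}}\Delta_{m+1}]\le\tfrac12\EE[\mathbf 1_{\cE_m}\Delta_m]+G,
\]
where
\[
G=\frac Hn+CH\Big(6\varepsilon+3\lambda_0\sigma^2+\frac{10H}{n^2}+\frac{9p(2H+3\beta_0\log_2n)}{KN}+\frac{9p(4H+3\beta\log_2n)}N\Big).
\]
The complement of $\cE_M$ has probability at most $3MKNn^{-3}\le2n^{-2}$. Therefore $\EE\hat\cL\le2H/n+2G+2H/n^2$.

Finally, $N\ge n/(4KM)$, $K=\ord(H\ln n)$ and $M=\ord(\ln n)$, so
\[
G=\ord\Big(CH\Big(\varepsilon+\lambda_0\sigma^2+\frac{p\ln^3n}{\lambda_0n}+\frac{CH^3p\ln^4n}n\Big)\Big).
\]
Substituting the value of $\lambda_0$ proves~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}
Take three absorbing states with rewards $1$, $0$ and $\varrho$, and a state $x$ with reward $0$. At $x$, action $1$ leads to the first absorbing state with probability $1-\varrho$ and to the second otherwise. Action $2$ leads to the third. Thus $Q_\star(x,1)=(1-\varrho)\gamma H$ and $Q_\star(x,2)=\varrho\gamma H$. Let $\mu$ be uniform and let $\cN$ contain all distributions. For each of the eight state-action pairs, take the feature equal to $0$ there and to $-\infty$ elsewhere.

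Almost surely, all possible transitions are eventually observed. By~\eqref{eq:D}, MP-FQI assigns to each pair its smallest sampled target. For $\varrho=1/4$, its limit values at $x$ are $0$ and $\gamma H/4$, so it selects action $2$. With these features as test functions, the variational operator~\cite[Eq.~(24)]{LK} assigns to each pair its largest sampled target. For $\varrho=3/4$, its limit values at $x$ are $\gamma H$ and $3\gamma H/4$, so it selects action $1$. Each choice loses $\gamma H/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
(i) Let $m=p-1$ and $T=\lfloor H\rfloor$. There is one action. The states are two absorbing states, good and bad, and the chain states $(j,t)\in[1:m]\times[1:T]$. The reward is $1$ at the good state and $0$ elsewhere. The state $(j,t)$ moves to $(j,t-1)$ if $t>1$. The state $(j,1)$ moves to the good state if an unknown bit $s_j$ equals $1$, and to the bad state otherwise. Thus $Q_\star(j,t)=s_j\gamma^tH$, and $\gamma^t\ge(1-1/H)^H\ge1/4$.

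Let $f_p$ equal $0$ at the good state and $-H$ elsewhere. For $j\le m$, let $f_j(j,t)=(\gamma^t-\gamma)H$, with $f_j=-\infty$ off chain $j$. The coefficients $[\theta]_p=H$ and $[\theta]_j=s_j\gamma H$ represent $Q_\star$, so $\varepsilon_\star=0$.

Let $\mu$ give mass $\alpha=\min\{1/(2n),1/(CmT)\}$ to each chain state and divide the rest equally between the absorbing states. Each of these then has mass at least $1/C$. Hence $\cN=\{\nu:\nu\le C\mu\}$ is closed under transitions. It contains a distribution with mass $C\alpha$ on every chain state.

Draw the bits uniformly. With probability $(1-\alpha)^n\ge1/2$, no sample starts at $(j,1)$, and the data are then independent of $s_j$. So the expected error of any estimate at $(j,t)$ is at least $\gamma^tH/4\ge H/16$. Using $m\ge p/2$ and $T\ge H/2$, we get
\[
\EE\cL\ge\frac{CmT\alpha H}{16}\ge\frac H{16}\min\Big\{\frac{CHp}{8n},1\Big\}.
\]

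(ii) Let $m=\lfloor p/2\rfloor$, $L=20n^2$, $\varrho=\sigma\sqrt C/H\le1$ and $\alpha=\frac18\sqrt{Cm/n}\le1/(4H)$. The actions are $\pm1$. There are $m$ disjoint components. Component $j$ has an unknown sign $s_j$, a good absorbing state with reward $\varrho$, a bad absorbing state with reward $0$, and $L$ decision states with reward $\varrho(1/2-\gamma\alpha H)$. Each decision state $x$ has an unknown exit rate $q_x\in\{1/H,1\}$. Under action $u$, it moves to the good state with probability $q_x/2+s_ju\alpha$, moves to the bad state with probability $q_x/2-s_ju\alpha$, and stays in place otherwise. Substitution in the Bellman equation shows that, at the decision states of component $j$,
\[
Q_\star(x,u)=\varrho H/2-\gamma\alpha\varrho H(1-s_ju),\qquad V_\star(x)=\varrho H/2 .
\]

For each $j$ and each sign $s$, take the feature that equals $Q_\star-\varrho H$ on component $j$, computed with $s_j=s$, and equals $-\infty$ elsewhere. Duplicate one feature if $p$ is odd. For any $\theta$, the function $V_\theta-V_\star$ is constant on each component, and hence so is $\bB Q_\theta-Q_\star$. Thus $\bB Q_\theta$ is MP-linear, and $\varepsilon=0$.

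Let $\mu$ spread mass $2/C$ uniformly over the pairs at decision states, and the rest uniformly over the $4m$ pairs at absorbing states. Let $\cN$ consist of all distributions with mass $1/m$ on each component and mass at most $1/(mL)$ on each decision state. This set contains $\mu$ and is closed under transitions. Its members are at most $C\mu$, because $C\mu$ equals $1/(mL)$ on decision pairs and $(C-2)/(4m)\ge1/m$ on absorbing pairs. Moreover, $\sigma_\star^2\le(2/C)(\varrho H/2)^2\le\sigma^2$.

Draw all signs and exit rates independently and uniformly. Fix a decision state $x$ of component $j$ and condition on $q_x=1/H$. With probability at least $1-n^2/L=19/20$, no decision state occurs twice among $x$ and the states of $z_1,\dots,z_n$. On this event, given the signs and the $z_i$, the next states are distributed as in the averaged model in which every exit rate is $\bar q=(1+1/H)/2$. In that model, the Kullback--Leibler divergence between the laws of the data for two sign vectors that differ only at $j$ is
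\[
n\cdot\frac2{Cm}\cdot2\alpha\ln\frac{\bar q/2+\alpha}{\bar q/2-\alpha}\le\frac{32n\alpha^2}{Cm}=\frac12,
\]
where we used $\bar q/2-\alpha\ge1/4$. By Pinsker's inequality, any guess of $s_j$ errs with probability at least $1/4$ in the averaged model. It therefore errs with conditional probability at least $1/4-1/20=1/5$ in the true one. This applies to the action $\pi_t(x)$ of the estimated policy, for each $t$.

When $q_x=1/H$, the process started at $x$ is still there at time $t$ with probability $\gamma^t$. Hence
\[
(Q_\star-Q^{\bpi})(x,u)=2\gamma\alpha\varrho H\sum_{t\ge1}\gamma^{2t}\,\mathbf 1\{\pi_t(x)\ne s_j\}.
\]
Here $2\gamma\ge1$ and $\sum_{t\ge1}\gamma^{2t}\ge H/6$. The uniform distribution on decision pairs belongs to $\cN$, so
\[
\EE\cL\ge\frac12\cdot\frac15\cdot\frac H6\cdot\alpha\varrho H=\frac{CH\sigma}{480}\sqrt{\frac mn}\ge10^{-3}\,CH\sigma\sqrt{\frac pn},
\]
since $m\ge p/3$. In both parts, some member of the family has an expected loss at least as large as the average. \qed

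\subsection{Proof of Proposition~\ref{prop:quad}}
Let $c=2\kappa H$. The function $V_\theta$ is a maximum of quadratics of curvature $c$ with centers of norm at most $3H$, so $V_\theta\in\mathcal S(c,c(3H+1))$. This class is preserved under composition with the dynamics and under expectation. Hence
\[
\psi=\bB Q_\theta(\cdot,u)\in\mathcal S\big(\kappa+\gamma c,\ \kappa+\gamma c(3H+1)\big),\qquad\text{and}\qquad c-(\kappa+\gamma c)=\kappa .
\]
Fix $x$ and a corresponding slope $s$. Then $\norm{x+s/c}_2\le3/2+\gamma(3H+1)\le3H$, so some point $w$ of the net lies within distance $h$ of $x+s/c$. For the feature $f$ with center $w$ and action $u$, and for all $x'\in\X$,
\[
(\psi-f)(x')-(\psi-f)(x)\ge-ch\norm{x'-x}_2+\frac\kappa2\norm{x'-x}_2^2\ge-\frac{c^2h^2}{2\kappa}.
\]
Taking the infimum over $x'$ gives $Q_{\bR\bB Q_\theta}(x,u)\ge\psi(x)-2\kappa H^2h^2$. \qed

\end{document}
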